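# A Convex Invariant Proves Expressivity of ReLU Networks under Multi-Neuron Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations certify a neural network by enclosing the values of each layer in a convex set, usually at a loss of precision. Mao, Zhang and Vechev (2024) state that this loss is avoidable: for every continuous piecewise linear function on $[0,1]^d$ and every input polytope, some ReLU network expresses the function and is bounded exactly by the multi-neuron relaxations $\mathbb M_3$ and $\mathbb M^o_{d+3}$. We give a short, self-contained proof. Our network evaluates a max–min formula with two registers, and its output register stays in the range of the function because of linear inequalities, which survive convex hulls. The proof needs no completeness theorem and avoids a false lemma in the original argument. It also gives more: $\mathbb M_1$ and $\mathbb M^o_{d+2}$ suffice, and one network serves all polytopes containing a given reference point.

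## 1 Introduction

To certify that a neural network resists adversarial perturbations (Szegedy et al., 2014), one bounds its output on a neighborhood of an input. Exact bounds are hard to compute (Katz et al., 2017), so scalable methods replace each ReLU layer by a convex relaxation. It is therefore natural to ask which functions have a network on which the relaxation loses nothing.

**Expressivity under convex relaxations.** For relaxations that treat neurons one at a time, the answer is restrictive. No network for $\max(x_1,x_2)$ is bounded exactly on all boxes by the Triangle relaxation (Baader et al., 2024). Mao et al. (2024) turn to relaxations that treat several neurons together, and consider the following question.

*Does every continuous piecewise linear function have a ReLU network whose range on a given polytope is recovered exactly by a multi-neuron relaxation?*

Their Theorem 1 answers yes. They derive it from a representation theorem of Hanin (2019) and two completeness theorems, which assert exactness for all networks of bounded width or with boundedly many unstable neurons per layer. Both completeness theorems depend on the claim that ReLU networks map convex polytopes to convex polytopes. The claim and the two theorems are false (§7).

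**This work: one convex invariant suffices.** We prove the expressivity theorem without determining any reachable set. A relaxation may admit many spurious points, but it cannot leave a convex set that the layers preserve. We build a network for which such sets are evident. One argument then covers both relaxations, and the two elementary lemmas it uses are proved in full.

## 2 Related Work

We review the closest results and the origin of each ingredient.

**Convex Relaxation Theories.** Singh et al. (2019) relax groups of neurons jointly, and Tjandraatmadja et al. (2020) use the hull of one neuron together with all its inputs. Baader et al. (2024) prove exact multi-neuron expressivity in one variable. The general statement is due to Mao et al. (2024). Their revised paper (Mao et al., 2026) shows that layer-wise relaxations are incomplete. It derives expressivity, under a suitable layer-wise relaxation, by enlarging a given network with polynomially many neurons. As we recall that construction, the added neurons copy the input. We have not rechecked its proof and do not use it; §7 shows that copies of the input alone do not ensure exactness.

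**Representation by ReLU Networks.** Lemma 2 is the classical max–min representation. We use the minima chosen by Ovchinnikov (2002) and a version of the usual argument along a segment. The layer that takes a maximum or minimum while carrying the input comes from Hanin (2019) and Hanin & Sellke (2017). The latter also update a running value by maxima and minima, for the purpose of approximation. Narrow networks with an accumulator are standard (DeVore et al., 2021), as are linear invariants in program analysis (Cousot & Halbwachs, 1978). Our contribution is to arrange the computation so that such an invariant yields both exact bounds.

## 3 Background

We fix notation and recall the relaxations of Mao et al. (2024).

**Functions and Networks.** A continuous $f:[0,1]^d\to\mathbb R$ is *piecewise linear* if there is a finite set $\mathcal A$ of affine functions, its *pieces*, such that at every point $f$ agrees with some piece. This includes every continuous function that is affine on the cells of a finite polyhedral subdivision. A ReLU network is a composition $W_L\circ\rho\circ\cdots\circ\rho\circ W_1$, where the $W_i$ are affine and $\rho(z)=\max(z,0)$ coordinatewise. Its *width* is the size of its largest hidden layer. Polytopes are convex and nonempty.

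**Layer-wise Relaxations.** Starting from an input polytope $X$, a layer-wise relaxation links each layer to the next by linear constraints. The *relaxed set* of a layer is the set of its values permitted by the constraints up to that layer. It contains all values that the layer truly takes on $X$. The returned bounds are the endpoints of the relaxed set of the output. An affine layer $W$ is treated exactly, so it turns a relaxed set $P$ into $W(P)$.

**Multi-Neuron Relaxations.** Consider a layer $y=\rho(z)$, where $z$ has relaxed set $P$. Neuron $i$ is *unstable* if $z_i$ takes both positive and negative values on $P$, and *stable* otherwise.

- On networks of width at most $k$, the relaxation $\mathbb M^o_k$ passes on the set $\operatorname{conv}\rho(P)$.
- The relaxation $\mathbb M_k$ selects a set $I$ of at most $k$ neurons and imposes $(z,y_I)\in\operatorname{conv}\{(p,\rho(p_I)):p\in P\}$. We only meet layers with at most $k$ unstable neurons. There, as in Mao et al. (2024), $I$ contains all unstable neurons, and each stable neuron gets its exact equation $y_i=z_i$ or $y_i=0$.

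## 4 Full Expressivity from a Convex Invariant

We state the main result and prove it using two short lemmas, which follow in §5 and §6.

**Theorem 1.** *Let $f:[0,1]^d\to\mathbb R$ be continuous piecewise linear and let $x_0\in[0,1]^d$. There is a ReLU network $\Phi$ of width $d+2$, with at most one unstable neuron per layer, such that $\Phi=f$ on $[0,1]^d$ and the following holds. For every polytope $X\subseteq[0,1]^d$ containing $x_0$, applying $\mathbb M_k$ with $k\ge1$, or $\mathbb M^o_k$ with $k\ge d+2$, to $(\Phi,X)$ returns*
$$l=\min_{x\in X}f(x)\qquad\text{and}\qquad u=\max_{x\in X}f(x).$$

Given $X$, choose any $x_0\in X$ and take $\mathbb M_3$ and $\mathbb M^o_{d+3}$. This gives Theorem 1 of Mao et al. (2024).

*Proof.* Adding a constant to $f$ and subtracting it in the output bias, we may assume that all pieces are nonnegative on the cube. By Lemma 2,
$$f=\max_i g_i=\min_j h_j,$$
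where each $g_i$ is a minimum of pieces and each $h_j$ is a maximum of pieces.

**The program.** Start from the state $(x,s,t)=(x,0,f(x_0))\in\mathbb R^{d+2}$. For each $g_i=\min(a_1,\dots,a_r)$ in turn, run the block
$$s\leftarrow a_1(x);\qquad s\leftarrow\min(s,a_m(x))\quad(m=2,\dots,r);\qquad t\leftarrow\max(t,s).\tag{1}$$
Then, for each $h_j=\max(a_1,\dots,a_r)$, run the same block with $\min$ and $\max$ exchanged. Output $t$. The first series of blocks leaves $t=\max(f(x_0),f(x))$, and the second lowers this to $f(x)$. All coordinates stay nonnegative.

**The network.** Each non-affine instruction replaces one coordinate $v$ by
$$\max(v,b)=b+\rho(v-b)\qquad\text{or}\qquad\min(v,b)=b-\rho(b-v),$$
where $b$ is affine in the other $d+1$ coordinates. On nonnegative states, those coordinates pass through $\rho$ unchanged. The instruction is thus one ReLU layer of width $d+2$ between two affine maps, with at most one unstable neuron. Merging adjacent affine maps, which affects neither relaxation, gives a network $\Phi$ equal to $f$ on the cube.

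Affine maps commute with convex hulls. So by Lemma 3, under either relaxation, an instruction $T$ turns a relaxed set $S$ of nonnegative states into $\operatorname{conv}T(S)$. In particular,
$$\text{every convex set containing }T(S)\text{ contains the next relaxed set.}\tag{2}$$

**The invariant.** The set
$$K=\{(x,s,t):x\in X,\ s\ge0,\ l\le t\le u\}$$
is convex and consists of nonnegative states. It contains the initial states because $x_0\in X$. For the block (1), define the convex sets
$$K_0=K,\qquad K_m=K_{m-1}\cap\{s\le a_m(x)\}\quad(m=1,\dots,r).$$
The $m$-th instruction maps $K_{m-1}$ into $K_m$. On $K_r$ we have
$$s\le g_i(x)\le f(x)\le u,$$
so $t\leftarrow\max(t,s)$ maps $K_r$ back into $K$.

For the block of $h_j$, use $s\ge a_m(x)$ in the definition of $K_m$. Then $s\ge h_j(x)\ge f(x)\ge l$ on $K_r$, so $t\leftarrow\min(t,s)$ maps $K_r$ into $K$.

By (2), the relaxed set lies in $K$ after every block. The relaxed set of the output therefore lies in $[l,u]$. It also contains the true outputs $l$ and $u$, so these are the returned bounds. □

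## 5 Max–Min Representation

The first lemma supplies the formulas that the network evaluates.

**Lemma 2** (cf. Ovchinnikov, 2002)**.** *A continuous piecewise linear $f:[0,1]^d\to\mathbb R$ is a finite maximum of minima of its pieces, and also a finite minimum of maxima of its pieces.*

*Proof.* For $y\in[0,1]^d$, let $g_y$ be the pointwise minimum of the pieces $a$ with $a(y)\ge f(y)$. Then $g_y$ is concave, $g_y(y)=f(y)$, and only finitely many different functions $g_y$ occur. To get $f=\max_y g_y$, it remains to show $g_y\le f$.

Suppose $g_y(x)>f(x)$. On the segment from $y$ to $x$, let $z$ be the last point with $g_y(z)\le f(z)$, so $z\ne x$. Since $\mathcal A$ is finite, some piece $a$ agrees with $f$ along a sequence in $(z,x]$ converging to $z$, and hence also at $z$. Let $w$ be a point of that sequence.

Then $a(w)=f(w)<g_y(w)$, so $a$ is not among the pieces defining $g_y$. This means $a(y)<f(y)=g_y(y)$. The concave function $g_y-a$ is thus positive at $y$ and $w$ but nonpositive at $z\in[y,w]$, a contradiction.

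The second representation follows by applying the first to $-f$. □

## 6 Multi-Neuron Relaxation of a Single Layer

The second lemma says that both relaxations act in the same way on our layers.

**Lemma 3.** *Let the input of a ReLU layer have relaxed set $P$. Its output has relaxed set $\operatorname{conv}\rho(P)$ under $\mathbb M^o_k$ if the network has width at most $k$, and under $\mathbb M_k$ if the layer has at most $k$ unstable neurons.*

*Proof.* For $\mathbb M^o_k$ this is the definition. For $\mathbb M_k$, let $(z,y)$ be feasible, and write
$$(z,y_I)=\sum_j\lambda_j\,(p^j,\rho(p^j_I))$$
as a convex combination with $p^j\in P$. A neuron $i\notin I$ is stable, so $\rho$ is linear on its input range and $y_i=\rho(z_i)=\sum_j\lambda_j\rho(p^j_i)$. Hence $y=\sum_j\lambda_j\rho(p^j)\in\operatorname{conv}\rho(P)$. Conversely, the relaxed set is convex and contains $\rho(P)$. □

This completes the proof of Theorem 1.

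## 7 Case Study: the Zero Function

A small example shows why the choice of network matters. On $X=[0,1]$, take the two hidden layers
$$x\mapsto(x,p)=\rho\big(x,\ x-\tfrac12\big),\qquad (x,p)\mapsto(x,p,q)=\rho\big(x,\ p,\ x-\tfrac12\big),$$
and output $p-q$. This network computes zero. It has width three, has one unstable neuron per layer, and keeps a copy of the input in each hidden layer.

The image of the first layer contains $(0,0)$ and $(1,\tfrac12)$ but not their midpoint $(\tfrac12,\tfrac14)$. It is therefore not convex, contrary to Lemma 3 of Mao et al. (2024).

The relaxed set does contain the midpoint, and the second layer sends it to $(\tfrac12,\tfrac14,0)$. Thus $\mathbb M_k$ for every $k\ge1$, and $\mathbb M^o_k$ for every $k\ge3$, return an upper bound of at least $\tfrac14$. This contradicts their Theorems 2 and 6, and is an instance of the incompleteness established in Mao et al. (2026).

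Here the hull preserves the convex condition $p\ge\rho(x-\tfrac12)$, while an exact upper bound needs the reverse inequality. In the network of §4, each update of $t$ needs only the inequality on $s$ that the hull preserves.

## 8 Discussion

**Dependence on the Input Set.** The statement of Mao et al. (2024) lets the network depend on $X$ arbitrarily, and this permits a shortcut. Given a network $\Psi$ for $f$, clip it to
$$l+\rho\big(u-l-\rho(u-\Psi)\big),$$
as in the step function of Baader et al. (2024). The result equals $f$ on $X$. The inner ReLU is nonnegative, so even interval arithmetic confines the outer one to $[0,u-l]$ and returns exact bounds.

That shortcut writes the answer into the weights. The network of Theorem 1 uses only the pieces of $f$, their max–min formulas and the single value $f(x_0)$. The relaxation itself finds $l$ and $u$, on neighborhoods of every size and polyhedral shape. We do not claim that one network is exact on all polytopes at once. The original theorem does not assert this either, although its completeness claims would have implied it.

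**Certification on All Polytopes.** For a fixed threshold $c\in\mathbb R$, the dependence on $X$ disappears. Initialize $t$ to $c$, choosing the additive constant so that $c$ also becomes nonnegative. In the definition of $K$, replace $[l,u]$ by $[\min(l,c),\max(u,c)]$. The same proof places the returned bounds in this interval for every polytope $X\subseteq[0,1]^d$. So on this one network, either relaxation certifies every true statement of the form "$f\ge c$ on $X$" or "$f\le c$ on $X$".

**Cost.** If $f$ has $n$ pieces, our network has at most $n2^{n+1}$ hidden layers. Like the original theorem, the result concerns expressivity and makes no claim of efficiency.

## 9 Conclusion

We proved the expressivity theorem of Mao et al. (2024) from a max–min formula and one convex invariant. The argument treats both multi-neuron relaxations together, lowers their budgets from $3$ and $d+3$ to $1$ and $d+2$, and gives one network for all polytopes containing a reference point.

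## References

Maximilian Baader, Mark Niklas Müller, Yuhao Mao, and Martin Vechev. Expressivity of ReLU-networks under convex relaxations. In *Proc. of ICLR*, 2024.

Patrick Cousot and Nicolas Halbwachs. Automatic discovery of linear restraints among variables of a program. In *Proc. of POPL*, 1978.

Ronald DeVore, Boris Hanin, and Guergana Petrova. Neural network approximation. *Acta Numerica*, 30, 2021.

Boris Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics*, 7(10):992, 2019.

Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

Guy Katz, Clark Barrett, David Dill, Kyle Julian, and Mykel Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In *Proc. of CAV*, 2017.

Yuhao Mao, Yani Zhang, and Martin Vechev. Multi-neuron unleashes expressivity of ReLU networks under convex relaxation. Early version of arXiv:2410.06816, 2024.

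Yuhao Mao, Yani Zhang, and Martin Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. In *Proc. of ICLR*, 2026.

Sergei Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43(1), 2002. arXiv:math/0009026.

Gagandeep Singh, Rupanshu Ganvir, Markus Püschel, and Martin Vechev. Beyond the single neuron convex barrier for neural network certification. In *Proc. of NeurIPS*, 2019.

Christian Szegedy, Wojciech Zaremba, Ilya Sutskever, Joan Bruna, Dumitru Erhan, Ian Goodfellow, and Rob Fergus. Intriguing properties of neural networks. In *Proc. of ICLR*, 2014.

Christian Tjandraatmadja, Ross Anderson, Joey Huchette, Will Ma, Krunal Patel, and Juan Pablo Vielma. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. In *Proc. of NeurIPS*, 2020.
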